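\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\MPC}{\mathsf{MPC}_T}

\title{\LARGE \bf
Short Proofs of Approximate Truth-Telling in\\ MPC-based Load Frequency Control
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the mechanism of Tanaka and Gupta for model predictive control (MPC) of generators with private costs. Their main theorem says that $\epsilon$-efficiency of MPC implies $\epsilon$-incentive compatibility, and their longest proof bounds the efficiency loss in the unconstrained linear-quadratic (LQ) case. We derive the theorem, at full strength, from one identity. This proof is shorter than theirs, but it is the classical Groves argument and does not improve on the simplest known form of that argument. The substantive simplification concerns the LQ bound. Under their assumptions (a stabilizable plant, bounded and uniformly positive definite weights, and a smallness condition on weight drift and horizon truncation), we obtain it by telescoping one-step inequalities, without Riccati equations. Our constant is never larger than theirs. For a fixed, sufficiently small positive drift rate, it stays bounded as the horizon grows, whereas theirs diverges.
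\end{abstract}

\section{Introduction}

Load frequency control (LFC) coordinates generators so that the grid frequency recovers after a disturbance. An operator who uses model predictive control (MPC) for this purpose must ask the generators for their cost functions, and a generator may profit from a false answer. Tanaka and Gupta \cite{TG} proposed a real-time tax that limits this profit. Their analysis has two parts:
\begin{itemize}
\item[(A)] Incentives: if MPC is within $\epsilon$ of the social optimum, then no generator gains more than $\epsilon$ by misreporting. This is their main theorem \cite[Theorem~1]{TG}.
\item[(B)] Efficiency: for linear-quadratic (LQ) problems with slowly varying weights, and under a contraction condition, MPC is within an explicit factor of the optimum \cite[(15) and Lemma~2]{TG}.
\end{itemize}

The idea behind (A) is due to Groves \cite{Groves}: the tax makes an agent's net cost equal to the social cost, up to a term that the agent cannot influence. Nisan and Ronen \cite[Lemma~2.1]{NR} record this identity for arbitrary suboptimal decision rules. Kothari, Parkes and Suri \cite{KPS} bound the gain from manipulation by the welfare loss in an approximately optimal auction. Ma and Kumar \cite[Section~3]{MK} handle deterministic dynamics by regarding a whole input sequence as one decision.

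The original proof of (B) follows \cite{NP}. It uses convergence and monotonicity of Riccati recursions, establishes geometric decay of the value function, and then sums a geometric series of errors. A different tool is relaxed dynamic programming \cite{LR,Rantzer}, which Gr\"une and Rantzer \cite{GR} applied to MPC with time-invariant costs; see also \cite{GPSW}. For time-varying problems, competitive ratios are known when the controller has exact predictions \cite{Lin}. The LQ controller studied here knows only the current weights.

This paper gives self-contained proofs of (A) and (B). For (A), we replace the argument by contradiction in \cite{TG} with the Groves identity. We have not found a proof simpler than that known identity, and we claim no new idea for (A). For (B), we use relaxed dynamic programming in two directions: one telescoping sum bounds the cost of MPC from above, and a second bounds the cost of every competing input from below. The method is that of \cite{LR,GR}. Our contribution is its application to drifting weights, which shortens the proof of (B) and removes a factor that grows exponentially with the horizon.

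Section~\ref{secexample} explains why (A) should be stated separately for each initial state. Section~\ref{secform} fixes notation, and Section~\ref{secmech} proves (A). Section~\ref{seclq} states the LQ bound, whose proof is in the Appendix. Section~\ref{secconc} closes the paper.

\section{Motivating Example}
\label{secexample}

Let each agent operate its own scalar plant $x_{t+1}=x_t+u_t$ with true stage cost $x_t^2+u_t^2$. The plants are uncoupled, so an agent's report has no effect on the tax it pays under the mechanism of Section~\ref{secmech}. Given reported weights $(Q,R)$, the two-stage MPC applies $u_t=-\frac{Q}{Q+R}x_t$.

\subsubsection{Case 1} The agent always reports $(1,1)$. Its cost is
\[
\frac{1+1/4}{1-1/4}\,x_0^2=\frac{35}{21}\,x_0^2 .
\]

\subsubsection{Case 2} The agent always reports $(3/2,1)$. Its true cost is
\[
\frac{1+9/25}{1-4/25}\,x_0^2=\frac{34}{21}\,x_0^2 .
\]

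The gain $x_0^2/21$ is unbounded in $x_0$, so no finite $\epsilon$ works for all states. To combine (A) with a multiplicative bound such as (B), we must let $\epsilon$ depend on the state. Theorem~\ref{main} allows this.

\section{Problem Formulation}
\label{secform}

We use the model of \cite{TG}. There are $N$ agents and a plant
\[
x_{k+1}=f_k(x_k,u_k),
\]
with $x_k=(x_k^1,\dots,x_k^N)$ and $u_k=(u_k^1,\dots,u_k^N)$. An input sequence is \emph{admissible} if $u_k^i\in\mathcal U_k^i$ for all $i$ and $k$. Agent $i$ has a stage cost $c_k^i(x_k^i,u_k^i)$, described by its private type $\theta_k^i$.

Given a starting pair $(t,x_t)$, write $u=u_{t:\infty}$ and $\theta=\theta_{t:\infty}=(\theta^i,\theta^{-i})$. The individual and social costs are
\[
J_t^i(u;\theta^i)\triangleq\sum_{k=t}^\infty c_k^i(x_k^i,u_k^i),\quad
J_t(u;\theta)\triangleq\sum_{i=1}^N J_t^i(u;\theta^i).
\]
At each step the operator observes the state, minimizes the reported social cost over a horizon of length $T$ subject to the dynamics and constraints, and applies the first input. This defines a map $\MPC$ from report sequences to admissible input sequences. Section~\ref{secmech} uses no other property of this map.

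\begin{definition}
The rule $\MPC$ is \emph{$\epsilon$-efficient at $(t,x_t,\theta)$} if every admissible $u$ satisfies
\begin{equation}
\label{eff}
J_t(\MPC(\theta);\theta)\le J_t(u;\theta)+\epsilon .
\end{equation}
It is \emph{$\epsilon$-efficient} if this holds at every $(t,x_t,\theta)$.
\end{definition}

\section{The Online Mechanism}
\label{secmech}

The mechanism $\mathcal M_{\text{VCG-MPC}}$ of \cite{TG} applies $\MPC$ to the reports. At time $k$ it charges agent $i$ the tax
\begin{equation}
\label{tax}
p_k^i=\sum_{j\ne i}c_k^j(x_k^j,u_k^j)+K_k^i ,
\end{equation}
where the $c_k^j$ are the costs reported by the other agents and $K_k^i$ is unaffected by the reports of agent $i$. As is implicit in \cite{TG}, the cost series are assumed to have values in $(-\infty,+\infty]$, and $\kappa^i\triangleq\sum_{k\ge t}K_k^i$ is assumed finite.

\subsection{Incentive compatibility}

Fix $(t,x_t,\theta)$. If agent $i$ reports a sequence $\sigma$ and the others report $\theta^{-i}$, then the net cost of agent $i$ is
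\[
L^i(\sigma)\triangleq J_t^i(\MPC(\sigma,\theta^{-i});\theta^i)+\sum_{k=t}^\infty p_k^i .
\]

\begin{definition}
The mechanism is \emph{$\epsilon$-incentive compatible at $(t,x_t,\theta)$} if $L^i(\theta^i)\le L^i(\sigma)+\epsilon$ for all $i$ and $\sigma$. It is \emph{$\epsilon$-incentive compatible} if this holds at every $(t,x_t,\theta)$.
\end{definition}

The second sentence of the following theorem is the main theorem of \cite{TG}.

\begin{theorem}
\label{main}
If $\MPC$ is $\epsilon$-efficient at $(t,x_t,\theta)$, then $\mathcal M_{\text{VCG-MPC}}$ is $\epsilon$-incentive compatible at $(t,x_t,\theta)$. In particular, $\epsilon$-efficiency implies $\epsilon$-incentive compatibility.
\end{theorem}

\begin{proof}
Adding $c_k^i(x_k^i,u_k^i)$ to \eqref{tax} and summing over $k$ gives
\[
L^i(\sigma)=J_t(\MPC(\sigma,\theta^{-i});\theta)+\kappa^i ,
\]
with the same $\kappa^i$ for every $\sigma$. Hence $L^i(\theta^i)\le L^i(\sigma)+\epsilon$ is \eqref{eff} for $u=\MPC(\sigma,\theta^{-i})$, with $\kappa^i$ added to both sides.
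\end{proof}

\section{A Special Case}
\label{seclq}

Let $x_{k+1}=Ax_k+Bu_k$, with $(A,B)$ stabilizable and no state or input constraints. The type profile is $\theta_k=(Q_k,R_k)$, where both matrices are block diagonal with one block per agent. The social stage cost is $x^\top Q_kx+u^\top R_ku$. As in \cite{TG}, assume that
\begin{equation}
\label{bounds}
0\prec\underline Q\preceq Q_k\preceq\overline Q,\qquad
0\prec\underline R\preceq R_k\preceq\overline R,
\end{equation}
and that, for some $0\le\delta<1$,
\begin{equation}
\label{drift}
\begin{aligned}
(1-\delta)Q_k&\preceq Q_{k+1}\preceq(1+\delta)Q_k,\\
(1-\delta)R_k&\preceq R_{k+1}\preceq(1+\delta)R_k .
\end{aligned}
\end{equation}

Let $V_n(x;\theta_k)$ be the optimal $n$-stage cost from $x$ when the weights are frozen at $\theta_k$. Then $0=V_0\le V_1\le\cdots$, and
\begin{multline}
\label{bellman}
V_n(x;\theta_k)=\min_u\big[x^\top Q_kx+u^\top R_ku\\
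+V_{n-1}(Ax+Bu;\theta_k)\big].
\end{multline}
At time $k$, MPC applies the minimizer in \eqref{bellman} for $n=T$ and $x=x_k$. Write
\[
\hat J_t\triangleq J_t(\MPC(\theta);\theta),\qquad
J_t^*\triangleq\inf_u J_t(u;\theta).
\]

For $T\ge2$, choose $\lambda>0$ and $\alpha\ge1$ such that, for all $k$ and $x$,
\begin{subequations}
\label{consts}
\begin{align}
V_T(x;\theta_k)&\le(1+\lambda)\,x^\top Q_kx, \label{lam}\\
V_T(x;\theta_k)&\le\alpha\,V_{T-1}(x;\theta_k). \label{alp}
\end{align}
\end{subequations}
Lemma~\ref{lemconst} in the Appendix shows that such constants exist. Put $\eta\triangleq(1+\delta)\alpha-1\ge0$.

\begin{theorem}
\label{lq}
Assume \eqref{bounds}, \eqref{drift}, \eqref{consts} and $\eta\lambda<1$. Then, from every $(t,x_t)$, truthful MPC drives the state to zero and
\begin{equation}
\label{ratio}
J_t^*\le\hat J_t\le(1+\epsilon_T)J_t^*,
\end{equation}
where
\[
1+\epsilon_T\triangleq\frac{\min\{1+\delta\lambda,\ (1-\delta)^{1-T}\}}{1-\eta\lambda}.
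\]
\end{theorem}

Under these assumptions, Theorem~\ref{main} shows that no agent gains more than $\epsilon_TJ_t^*$ by misreporting.

\subsection{Comparison with the original bound}

The constants $\rho_T$ and $\alpha_T$ of \cite{TG} are defined so that \eqref{consts} holds with $1+\lambda=1/\rho_T$ and $\alpha=\alpha_T$. That paper assumes $\gamma_T\triangleq(1-\rho_T)\alpha_T/(1-\delta)<1$ and proves \eqref{ratio} with the factor
\begin{equation}
\label{old}
\frac{\rho_T(1-\delta)^{1-T}}{1-\gamma_T}.
\end{equation}
Since $1+\delta\le1/(1-\delta)$, we have
\[
1-\eta\lambda=\frac{1-(1+\delta)\alpha_T(1-\rho_T)}{\rho_T}\ge\frac{1-\gamma_T}{\rho_T}.
\]
Thus Theorem~\ref{lq} applies whenever $\gamma_T<1$, and its factor is at most \eqref{old}.

\subsection{Dependence on the horizon}

Because $\gamma_T\ge1-\rho_T$, the factor \eqref{old} is at least $(1-\delta)^{1-T}$. For fixed $\delta>0$, it diverges as $T\to\infty$. On the other hand, Lemma~\ref{lemconst} lets us take $\lambda$ independent of $T$ and
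\[
\eta=\frac{\delta+r^{T-1}}{1-r^{T-1}},\qquad r\triangleq\frac{\lambda}{1+\lambda}.
\]
If $\delta\lambda<1$, then $\eta\lambda<1$ for all large $T$, and
\[
\epsilon_T\le\frac{(\delta+\eta)\lambda}{1-\eta\lambda}
\ \longrightarrow\ \frac{2\delta\lambda}{1-\delta\lambda}
\qquad(T\to\infty).
\]
This upper bound decreases with $T$, which supports the recommendation of long horizons in \cite{TG}. For $\delta=0$, the quantity $1-\eta\lambda$ equals $1-\lambda^T/((1+\lambda)^{T-1}-\lambda^{T-1})$, a known suboptimality index for time-invariant MPC (cf.\ \cite{GPSW}).

\section{Conclusion}
\label{secconc}

The main theorem of \cite{TG} is an instance of the Groves identity, and it holds separately at each state and type sequence. The accompanying LQ estimate follows by telescoping the MPC value function. For sufficiently slow drift, the same computation gives a guarantee that remains bounded for long horizons. We have not addressed whether the dependence on $\delta$ is optimal, nor budget balance or individual rationality.

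\section*{Appendix: Proof of Theorem~\ref{lq}}

The following lemma serves only to supply values for the constants in \eqref{consts}. Part (b) is the value-iteration argument of \cite{LR,Rantzer}, with $V_T$ in place of the infinite-horizon cost.

\begin{lemma}
\label{lemconst}
Let $(A,B)$ be stabilizable and $T\ge2$.
\begin{itemize}
\item[(a)] A single $\lambda>0$ satisfies \eqref{lam} for all $T$ and all weights obeying \eqref{bounds}.
\item[(b)] If \eqref{lam} holds, then \eqref{alp} holds with $\alpha=1/(1-r^{T-1})$, where $r=\lambda/(1+\lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a). Fix a stabilizing linear feedback, and let $x^\top Px$ be its infinite-horizon cost under the weights $(\overline Q,\overline R)$. Then $V_T(x;\theta_k)\le x^\top Px$, so any $\lambda>0$ with $P\preceq(1+\lambda)\underline Q$ works.

(b). Suppress $\theta_k$. We show by induction that $V_n\ge(1-r^n)V_T$, which is trivial for $n=0$. Let $\ell$ be the stage cost at $(x,u)$ and let $y=Ax+Bu$. By \eqref{lam}, $\ell\ge(1-r)V_T(x)$. The induction hypothesis gives $V_n\ge(1-r^n)V_{T-1}$, so by \eqref{bellman},
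\begin{align*}
\ell+V_n(y)&\ge(1-r^n)\big[\ell+V_{T-1}(y)\big]+r^n\ell\\
&\ge\big[1-r^n+r^n(1-r)\big]V_T(x).
\end{align*}
Minimizing over $u$ yields $V_{n+1}\ge(1-r^{n+1})V_T$. The case $n=T-1$ is the claim.
\end{proof}

We now prove Theorem~\ref{lq}. Along any trajectory from $x_t$, let $\ell_k$ be the true social stage cost, and put
\[
v_k\triangleq V_T(x_k;\theta_k),\qquad w_k\triangleq V_{T-1}(x_{k+1};\theta_k).
\]
We have three facts:
\begin{itemize}
\item[(i)] $v_k-\ell_k\le w_k$, with equality under MPC, by \eqref{bellman}.
\item[(ii)] $(1-\delta)w_k\le v_{k+1}\le(1+\eta)w_k$. Indeed, $V_T(x_{k+1};\theta_k)$ lies between $w_k$ and $\alpha w_k$. By \eqref{drift}, replacing $\theta_k$ with $\theta_{k+1}$ changes the cost of every input, and hence the optimal cost, by a factor in $[1-\delta,1+\delta]$.
\item[(iii)] $v_k-\ell_k\le\lambda\ell_k$, by \eqref{lam}.
\end{itemize}

Along the MPC trajectory, these give
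\[
v_{k+1}\le(1+\eta)(v_k-\ell_k)\le v_k-(1-\eta\lambda)\ell_k .
\]
Summing over $k$ and using $v_k\ge0$, we obtain
\begin{equation}
\label{upper}
(1-\eta\lambda)\hat J_t\le v_t .
\end{equation}
In particular $\hat J_t<\infty$, so $x_k\to0$ by \eqref{bounds}.

Along an arbitrary trajectory, the same facts give
\[
v_{k+1}\ge(1-\delta)(v_k-\ell_k)\ge v_k-(1+\delta\lambda)\ell_k .
\]
If its cost is finite, then $v_k\le(1+\lambda)\ell_k\to0$, and summing gives $v_t\le(1+\delta\lambda)\sum_{k\ge t}\ell_k$. Also, by \eqref{drift}, each of the first $T$ stage costs is at least $(1-\delta)^{T-1}$ times its value under $\theta_t$, so $\sum_{k\ge t}\ell_k\ge(1-\delta)^{T-1}v_t$. The number $v_t=V_T(x_t;\theta_t)$ is the same for all trajectories. Taking the infimum over inputs therefore yields
\begin{equation}
\label{lower}
v_t\le\min\{1+\delta\lambda,\ (1-\delta)^{1-T}\}\,J_t^* .
\end{equation}
Inequalities \eqref{upper} and \eqref{lower} give the right-hand inequality of \eqref{ratio}. The left-hand one holds by the definition of $J_t^*$. \hfill$\blacksquare$

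\end{document}
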